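# Semiglobal Stability and Sharp Convergence Rates for Nonlinear Model Predictive Control with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Control (MPC) is analyzed for a smooth, finite-dimensional, control-affine plant model with a quadratic cost and a convex input constraint that contains the origin in its interior. The model is assumed to be stabilizable and detectable, and the finite-horizon problems are solved to global optimality. If the model is exact and the prediction horizon $T$ is large, then for every control horizon $\tau\le T$ the controls and states differ from the infinite-horizon optimum by $O(e^{-\mu(2T-\tau)})$, and the cost by the square of this quantity. Here $\mu$ is the decay rate of the linear-quadratic regulator for the linearized model. These rates hold for almost every initial state that can be steered to the origin, and in the mean over compact sets of such states. The value function need not be differentiable. Two examples show that the exponent is optimal and that the mean cannot be replaced by an $L^q$-norm with $q>1$. For bounded $\tau$ and small modeling errors, MPC is input-to-state stabilizing on compact sets of steerable states. It then also converges to the infinite-horizon feedback law, under a regularity condition that is automatic for small data and for linear models.

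**Key words.** Model Predictive Control, Receding Horizon Control, convergence rates, input constraints, semiconcavity

**MSC codes.** 93B45, 49L20, 93D15

## 1. Introduction

Model Predictive Control (MPC) builds a feedback law out of open-loop optimization. An optimal control problem is solved over a prediction horizon $T$, the result is applied during a control horizon $\tau\le T$, and the computation restarts from a new measurement. Much of the appeal of the method comes from its ability to handle nonlinear dynamics and constraints, see, e.g., [8]. One would like to know when the closed loop is stable and how fast it approaches the solution of the infinite-horizon problem.

For nonlinear models and large initial states, stability and bounds on the cost can be obtained by dynamic programming, see [7, 9, 15]. Recent work in this direction covers semidefinite costs [1] and modeling errors, uniformly in the horizon [14]. This approach does not, by itself, estimate the distance between the computed and the optimal control.

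Such estimates are available when the value function is smooth. For linear unconstrained models, Veldman and Zuazua [17] derive them from the convergence of the Riccati Differential Equation (RDE). If $\mu$ is the decay rate of the optimal closed loop and $T-\tau$ is large, they obtain an error of order $e^{-2\mu(T-\tau)}$ in the control and of order $e^{-4\mu(T-\tau)}$ in the cost. They also quantify the effect of modeling errors. A stochastic version, again with a linear prediction model, is given in [12], and related quadratic bounds on the cost appear in [11]. The better exponent $\mu(2T-\tau)$ is due to Breiten and Pfeiffer [2] for linear-quadratic problems and to Kunisch and Pfeiffer [10] for bilinear problems. Both papers allow infinite-dimensional states, but they have no constraints and need $\tau$ to be sufficiently large. The nonlinear result [10] also needs a small initial state.

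The extension to nonlinear and constrained models is posed as an open problem in [17, Section 5 and Appendix B]. The obstacle identified there is that a rate is needed for the convergence of the gradients of the value functions, which are in general not differentiable.

This paper solves that problem for control-affine models whose input constraint contains the origin in its interior, under stabilizability and detectability assumptions. The gradients need not converge uniformly, but they converge in $L^1$ at exactly the rate of the RDE. As a consequence, for an exact model the linear-quadratic rates hold almost everywhere, and locally in the mean, on the whole set of states that can be steered to the origin. Neither $\tau$ nor $T-\tau$ has to be large.

Section 2 describes the setting, the main idea, and the results, and Section 3 proves them. The examples in Section 4 show that the rates are sharp, and Section 5 discusses limitations. The required properties of the value function and of the optimal flow are established in Appendices A and B.

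## 2. Main ideas and results

### 2.1. Model predictive control

The plant is

$$\dot y(t)=f(y(t),u(t))+w(t),\qquad y(0)=y_0, \tag{2.1}$$

with state in $\mathbb R^n$ and a bounded measurable disturbance $w$. The control takes values in a closed convex set $U\subseteq\mathbb R^m$ with $0\in\operatorname{int}U$. The controller uses the model

$$\dot x(t)=g(x(t),u(t)):=a(x(t))+b(x(t))u(t), \tag{2.2}$$

where $a$ and $b$ are of class $C^3$ and $a(0)=0$. It is assumed that $f(0,0)=0$ and that $f-g$ is Lipschitz with constant $L$.

Fix a matrix $C$ and symmetric matrices $R\succ0$ and $E\succcurlyeq0$. For the solution of (2.2) with $x(0)=\xi$, set

$$J_T(u;\xi)=\int_0^T\ell(x,u)\,dt+\tfrac12x(T)^\top Ex(T),\qquad \ell(x,u)=\tfrac12|Cx|^2+\tfrac12u^\top Ru. \tag{2.3}$$

The terminal term is dropped when $T=\infty$. The value function $V_T(\xi)$ is the infimum of $J_T(u;\xi)$ over $u\in L^2(0,T;U)$. Minimizers and their trajectories are denoted by $u_T^*(t;\xi)$ and $x_T^*(t;\xi)$. The following assumption is in force throughout.

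**Assumption 2.1.** With $A=Da(0)$ and $B=b(0)$, the pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. Moreover, there are $c_0>0$ and a positive definite, radially unbounded function $W\in C^2(\mathbb R^n)$ with $D^2W(0)\succ0$ such that

$$\nabla W(x)\cdot g(x,u)\le\ell(x,u)-c_0|x|^2,\qquad x\in\mathbb R^n,\ u\in U. \tag{2.4}$$

*Remark 2.2.* Inequality (2.4) is a nonlinear detectability condition of the type used in [7]. For a linear model it follows from the detectability of $(A,C)$: take for $W$ a small multiple of a quadratic Lyapunov function of a Hurwitz matrix $A-FC$. It also holds if $C$ is injective, $x\cdot a(x)\le K|x|^2(1+|x|^2)$, and $\|b(x)\|\le K(1+|x|^2)$. In that case $W$ is a small multiple of $\log(1+|x|^2)$.

**Algorithm 1** (Model Predictive Control)

- **Step 1.** Fix $0<\tau\le T<\infty$ and put $k=0$.
- **Step 2.** Measure $y_k=y(k\tau)$ and select any global minimizer of $J_T(\cdot\,;y_k)$.
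- **Step 3.** Apply $u(k\tau+s)=u_T^*(s;y_k)$, $0\le s<\tau$, to (2.1).
- **Step 4.** Replace $k$ by $k+1$ and return to Step 2.

The resulting state and control are written $y_{\rm MPC}$ and $u_{\rm MPC}$. Following [17], the case $f=g$, $w\equiv0$ is called Receding Horizon Control (RHC), and the subscript RHC is then used.

The natural set of initial states is $\mathcal D=\{\xi: V_\infty(\xi)<\infty\}$. It is open and consists of all states from which (2.2) can be steered asymptotically to the origin, see Appendix A.1.

From now on, $\Omega$ is an arbitrary compact subset of $\mathcal D$. The constants $K$, $K_1$, $T_0$, and $L_0$ are positive and may depend on $\Omega$, the model, the cost, and the constants in (2.5) below. They never depend on $t$, $y_0$, $T$, $\tau$, $f$, $w$, or the selection in Step 2.

### 2.2. Main idea

Let $Q=BR^{-1}B^\top$ and let $\mathcal P(t)$ solve the RDE

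$$\dot{\mathcal P}=A^\top\mathcal P+\mathcal PA-\mathcal PQ\mathcal P+C^\top C,\qquad\mathcal P(0)=E.$$

This equation has a unique positive semidefinite equilibrium $P_\infty=\mathcal P(\infty)$, and $A_\infty=A-QP_\infty$ is Hurwitz. Fix any $M\ge1$ and $\mu>0$ with

$$\|e^{A_\infty t}\|\le Me^{-\mu t},\qquad t\ge0. \tag{2.5}$$

For stabilizable $(A,B)$, detectable $(A,C)$, and $E\succcurlyeq0$, it is known that

$$\|\mathcal P(t)-P_\infty\|\le Ke^{-2\mu t},\qquad t\ge 0, \tag{2.6}$$

see [3] and [17, Section 2.2]. For a linear unconstrained model, (2.6) says that the feedback law of RHC is close to the optimal one, and Grönwall's lemma does the rest. For a nonlinear model both feedback laws may be discontinuous, and this argument is not available.

The remedy is to compare states and costates together. Let $\kappa(x,p)$ be the minimizer of $p\cdot g(x,u)+\ell(x,u)$ over $u\in U$. It is the projection of $-R^{-1}b(x)^\top p$ onto $U$ in the norm induced by $R$, so it is locally Lipschitz. Optimal trajectories of every horizon solve the same system

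$$\dot x=g(x,u),\qquad \dot p=-g_x(x,u)^\top p-C^\top Cx,\qquad u=\kappa(x,p), \tag{2.7}$$

whose right-hand side is locally Lipschitz. The RHC trajectory also solves (2.7), except that its costate jumps by $\nabla V_T(y_k)-\nabla V_{T-\tau}(y_k)$ at time $k\tau$. The error is therefore controlled by the initial costate error and the sum of the jumps.

A single jump can be of order one. The first key lemma shows that jumps are small on average. For $S<T\le\infty$, put

$$\eta_{S,T}=\min\{1,T-S\}\,e^{-2\mu S}. \tag{2.8}$$

**Lemma 2.3.** *There are $T_0$ and $K$ such that, for $T_0\le S<T\le\infty$, the functions $V_S$ and $V_T$ are differentiable almost everywhere in $\Omega$ and*

$$\int_\Omega|\nabla V_T(\xi)-\nabla V_S(\xi)|\,d\xi\le K\eta_{S,T}. \tag{2.9}$$

For $T=\infty$ this is the nonlinear counterpart of (2.6). The second lemma shows that trajectories cannot accumulate in the small set where the jumps are large.

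**Lemma 2.4.** *There are $T_0$ and $K$ such that, for $t\ge0$ and $T_0+t\le T\le\infty$, the trajectory $x_T^*(\cdot\,;\xi)$ is unique for almost every $\xi\in\Omega$, and every Borel function $\psi\ge0$ satisfies*

$$\int_\Omega\psi(x_T^*(t;\xi))\,d\xi\le e^{Kt}\int_{\mathbb R^n}\psi(x)\,dx. \tag{2.10}$$

The factor $T-S$ in (2.8) and the absence of a prefactor in (2.10) make it possible to sum over sampling times uniformly as $\tau\to0$.

The proof of Lemma 2.3 bounds a change of the horizon by a small shift of the initial state. This device is adapted from the monotonicity argument of Suggala and Netrapalli [16] in nonconvex online learning. The proof of Lemma 2.4 follows the way in which density bounds are derived from semiconcavity in first-order mean field games [6].

### 2.3. Main results

For $\Theta\ge0$, let $\mathcal R_\Theta$ be the set of $\xi\in\mathcal D$ for which there is a vector $p$ with

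$$V_\infty(\xi')\ge V_\infty(\xi)+p\cdot(\xi'-\xi)-\Theta|\xi'-\xi|^2\qquad\text{for all }\xi'\in\mathbb R^n. \tag{2.11}$$

Lemma 3.3 below shows that almost every point of $\mathcal D$ belongs to some $\mathcal R_\Theta$. It also shows that one such set contains a neighborhood of the origin, and that $\mathcal R_0=\mathcal D$ when the model is linear.

#### 2.3.1. Results for RHC

With $\|\cdot\|_*=|\cdot|_{L^2(0,\infty)}+|\cdot|_{L^\infty(0,\infty)}$, define the error and the optimality gap by

$$\mathcal E(y_0)=\|y_{\rm RHC}-x_\infty^*\|_*+\|u_{\rm RHC}-u_\infty^*\|_*,\qquad \mathcal G(y_0)=J_\infty(u_{\rm RHC};y_0)-V_\infty(y_0),$$

where $x_\infty^*$ starts from $y_0$.

**Theorem 2.5** (Stability of RHC). *There are $T_0$, $K$, and $K_1$ such that, for $T\ge T_0$, $0<\tau\le T$, and $y_0\in\Omega$,*

$$|y_{\rm RHC}(t)|\le Ke^{-\mu_{T,\tau}t}|y_0|,\qquad \mu_{T,\tau}:=\mu-K_1\frac{e^{-2\mu(T-\tau)}}{1+\tau}\ge\frac\mu2. \tag{2.12}$$

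*Moreover, $\mathcal G(y_0)\le Ke^{-2\mu T}|y_0|^2$.*

The next theorem is the main result of the paper.

**Theorem 2.6** (Convergence of RHC). *There are $T_0$ and $K$ such that the following holds for $T\ge T_0$ and $0<\tau\le T$.*

*(i) The controls $u_{\rm RHC}$ and $u_\infty^*$ are unique for almost every $y_0\in\Omega$, and*

$$\int_\Omega\mathcal E(y_0)\,dy_0\le Ke^{-\mu(2T-\tau)},\qquad\int_\Omega\mathcal G(y_0)\,dy_0\le Ke^{-2\mu(2T-\tau)}. \tag{2.13}$$

*(ii) For every $\Theta\ge0$ there is a constant $K_\Theta$, independent of $T$ and $\tau$, such that all $y_0\in\Omega\cap\mathcal R_\Theta$ satisfy*

$$\mathcal E(y_0)\le K_\Theta e^{-\mu(2T-\tau)}|y_0|,\qquad\mathcal G(y_0)\le K_\Theta e^{-2\mu(2T-\tau)}|y_0|^2. \tag{2.14}$$

*In particular, (2.14) holds for almost every $y_0\in\Omega$ with a constant depending on $y_0$. The constant is uniform near the origin, and it is uniform on $\Omega$ if the model is linear.*

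*Remark 2.7.* Compared with [17], Theorem 2.6 admits nonlinear and constrained models, gains a factor $e^{-\mu\tau}$ in the error, and remains informative for $\tau=T$. Compared with the finite-dimensional case of [10] with a quadratic terminal cost, it removes the smallness of $y_0$ and the lower bound on $\tau$, and it admits constraints. Section 4.2 shows that no estimate that is uniform on $\Omega$ can give these rates in general.

#### 2.3.2. Results for MPC

In the next two theorems, $\bar\tau>0$ is arbitrary and the constants may depend on it. Write $|w|_\infty=|w|_{L^\infty(0,\infty)}$.

**Theorem 2.8** (Stability of MPC). *There are $T_0$, $L_0$, $K$, and $K_1$ such that, for $T\ge T_0$, $0<\tau\le\bar\tau$, $L+|w|_\infty\le L_0$, and $y_0\in\Omega$,*

$$|y_{\rm MPC}(t)|\le Ke^{-\mu_{L,T}t}|y_0|+K|w|_\infty,\qquad\mu_{L,T}:=\mu-K_1(e^{-2\mu T}+L)\ge\frac\mu2. \tag{2.15}$$

Let $\kappa_\infty(x)=\kappa(x,\nabla V_\infty(x))$ wherever the gradient exists. Applying this feedback law to the plant gives

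$$\dot z_\infty=f(z_\infty,v_\infty)+w,\qquad v_\infty=\kappa_\infty(z_\infty),\qquad z_\infty(0)=y_0. \tag{2.16}$$

**Theorem 2.9** (Convergence of MPC). *For every $\Theta\ge0$ there are $T_0$, $L_0$, and $K$ such that the following holds for $T\ge T_0$, $0<\tau\le\bar\tau$, $L+|w|_\infty\le L_0$, $y_0\in\Omega$, and $t\ge0$.*

*(i) If (2.16) has a solution on $[0,\infty)$ that remains in $\mathcal R_\Theta$, then*

$$|y_{\rm MPC}(t)-z_\infty(t)|+|u_{\rm MPC}(t)-v_\infty(t)|\le Ke^{-2\mu T}(|y_0|+|w|_\infty)+K\tau(L|y_0|+|w|_\infty). \tag{2.17}$$

*Such a solution exists for all $y_0\in\Omega$ if the model is linear. For a general model and sufficiently large $\Theta$, it exists for all $y_0$ near the origin.*

*(ii) If $y_0\in\mathcal R_\Theta$, then*

$$|y_{\rm MPC}(t)-x_\infty^*(t)|+|u_{\rm MPC}(t)-u_\infty^*(t)|\le K(e^{-2\mu T}+L)|y_0|+K|w|_\infty. \tag{2.18}$$

*Remark 2.10.* For a linear model with $U=\mathbb R^m$, rescaling removes the restrictions on the sizes of $y_0$ and $w$. For large $T$, small $L$, and bounded $\tau$, Theorems 2.8 and 2.9 then reproduce the orders found in [17], with less explicit constants.

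## 3. Proofs

The constant $K$ may change from one line to the next. The threshold $T_0$ is increased, and $L_0$ is decreased, finitely many times. This does not affect constants that have already been fixed.

### 3.1. Preliminaries

By (2.5), variation of constants, and Grönwall's lemma, the inequality $|\dot e-A_\infty e|\le\beta(t)|e|+\gamma(t)$ implies

$$|e(t)|\le M\Gamma(t,0)|e(0)|+M\int_0^t\Gamma(t,s)\gamma(s)\,ds,\qquad\Gamma(t,s)=e^{-\mu(t-s)+M\int_s^t\beta}. \tag{3.1}$$

The remaining facts in this subsection are proved in Appendix A.

The sets $\Omega_\rho=\{V_\infty+W\le\rho\}$ are compact, and every compact subset of $\mathcal D$ lies in one of them. An *optimal pair* for $(T,\xi)$ is an optimal trajectory together with its costate. It solves (2.7). The set of initial costates of such pairs is denoted by $\Pi_T(\xi)$. Along an optimal pair, $p(s)\in\Pi_{T-s}(x(s))$. Furthermore,

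$$\Pi_T(\xi)=\{\nabla V_T(\xi)\}\quad\text{if $V_T$ is differentiable at }\xi, \tag{3.2}$$

and the minimizer is then unique. Wherever $V_\infty$ is differentiable,

$$\nabla V_\infty(x)\cdot g(x,\kappa_\infty(x))+\ell(x,\kappa_\infty(x))=0. \tag{3.3}$$

Let $\mathbb B_\delta$ be the open ball of radius $\delta$ around the origin.

**Lemma 3.1.** *There are $\delta>0$ and $K$ such that each $V_T$, $0\le T\le\infty$, is differentiable on $\mathbb B_\delta$, with $\nabla V_T(0)=0$ and $\kappa_\infty(\mathbb B_\delta)\subset\operatorname{int}U$. For $\xi,\xi'\in\mathbb B_\delta$,*

- *(a) $|x_T^*(t;\xi)|\le Ke^{-\mu t}|\xi|$;*
- *(b) $|\nabla V_T(\xi)-\nabla V_T(\xi')-\mathcal P(T)(\xi-\xi')|\le K(|\xi|+|\xi'|)|\xi-\xi'|$;*
- *(c) $|\nabla V_T(\xi)-\nabla V_S(\xi)|\le K\eta_{S,T}|\xi|$ for $0\le S<T$.*

**Lemma 3.2.** *There are $t_0,r,K>0$ and a compact set $\Omega'\subset\mathcal D$ with the following properties. Let $t_0\le T\le\infty$ and $\xi\in\Omega$, and let $(x,p)$ be an optimal pair for $(T,\xi)$. In (b) and (d), let $t_0\le S<T$.*

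- *(a) The trajectory stays in $\Omega'$ and lies in $\mathbb B_{\delta/2}$ for $t\ge t_0$. Moreover, $|p(t)|\le K|x(t)|$ and $|x(t)|\le Ke^{-\mu t}|\xi|$.*
- *(b) $V_T(\xi)\le K|\xi|^2$ and $|V_T(\xi)-V_S(\xi)|\le K\eta_{S,T}|\xi|^2$.*
- *(c) $V_T(\xi')\le V_T(\xi)+p(0)\cdot(\xi'-\xi)+K|\xi'-\xi|^2$ for $|\xi'-\xi|\le r$.*
- *(d) If $\xi'\in\Omega$, $q\in\Pi_S(\xi)$, and $q'\in\Pi_T(\xi')$, then*
$$(V_T-V_S)(\xi)-(V_T-V_S)(\xi')\le K\eta_{S,T}(|\xi-\xi'|+|q-q'|).$$

Applied on a compact neighborhood of $\Omega$, part (c) shows that $V_T$ is locally Lipschitz and semiconcave, uniformly for large $T$.

**Lemma 3.3.** *The function $V_\infty$ is differentiable at every point of $\mathcal R_\Theta$, and the following holds.*

*(a) Almost every point of $\mathcal D$ lies in some $\mathcal R_\Theta$, and $\mathbb B_{\delta/2}\subset\mathcal R_{\Theta_0}$ for some $\Theta_0$. For a linear model, $\mathcal R_0=\mathcal D$.*

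*(b) For every $\Theta$ there is $\Theta'$ such that $x_\infty^*(t;\xi)\in\mathcal R_{\Theta'}$ for all $\xi\in\Omega\cap\mathcal R_\Theta$ and $t\ge0$.*

*(c) Let $z\in\Omega\cap\mathcal R_\Theta$, $x\in\Omega$, and $p\in\Pi_S(x)$, where either $T_0\le S\le\infty$ or $x\in\mathbb B_\delta$. Then $u=\kappa(x,p)$ and $v=\kappa_\infty(z)$ satisfy*

$$|p-\nabla V_\infty(z)|+|u-v|\le K|x-z|+Ke^{-2\mu S}|x|, \tag{3.4}$$

$$|g(x,u)-g(z,v)-A_\infty(x-z)|\le K(|x|+|z|)|x-z|+Ke^{-2\mu S}|x|. \tag{3.5}$$

*Here $K$ depends on $\Theta$, but $T_0$ does not.*

### 3.2. Stability of RHC (Theorem 2.5)

Choose $\rho>0$ with $\Omega\subset\Omega_\rho$. Let $\Omega'$ and $t_0$ be given by Lemma 3.2 for the set $\Omega_{\rho+2}$, and let $\Omega''\subset\mathcal D$ be a compact neighborhood of $\Omega'$. In the rest of Section 3, all lemmas are also applied on $\Omega''$. Take $T_0$ so large that $|V_T-V_\infty|\le1$ on $\Omega''$. On this set, $\mathcal L=V_T+W$ is bounded above and below by positive multiples of $|x|^2$. Put $\hat\tau=\min\{1,\tau\}$.

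Suppose that $y_k\in\Omega''$ and $\mathcal L(y_k)\le\rho+1$, as is the case for $k=0$. Then $y_k\in\Omega_{\rho+2}$. Let $x$ be the trajectory predicted from $y_k$. Starting at $x(\tau)$, one may follow $x$ up to $x(T)$ and then continue optimally for a time $\tau$. Hence

$$V_T(x(\tau))\le V_{T-\tau}(x(\tau))+(V_\tau-V_0)(x(T)).$$

By Lemmas 3.1(c) and 3.2(a), it follows that

$$V_T(x(\tau))+\int_0^\tau\ell\,ds\le V_T(y_k)+K\hat\tau e^{-2\mu T}|y_k|^2. \tag{3.6}$$

Lemma 3.2(a) also gives $|\dot x|\le K|x|$. Thus $|x(s)|\ge e^{-Ks}|y_k|$ and $\int_0^\tau|x|^2\,ds\ge\hat\tau|y_k|^2/K$. Adding the integral of (2.4) to (3.6) shows that, for large $T_0$ and some $c_1\in(0,1)$,

$$\mathcal L(x(\tau))\le(1-c_1\hat\tau)\mathcal L(y_k). \tag{3.7}$$

In RHC, $y_{k+1}=x(\tau)\in\Omega'$, so the induction continues.

If $\tau$ exceeds a suitable constant, Lemma 3.2(a) gives $|y_{k+1}|\le e^{-\mu\tau/2}|y_k|$. For smaller $\tau$, (3.7) gives an exponential rate that is independent of $\tau$. Using Lemma 3.2(a) between sampling times, one obtains $c_2>0$ such that $y=y_{\rm RHC}$ satisfies

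$$|y(t)|\le Ke^{-c_2t}|y_0|. \tag{3.8}$$

By (3.7), $\sum_k\hat\tau|y_k|^2\le K|y_0|^2$. Summing (3.6) and using Lemma 3.2(b) proves the bound on $\mathcal G$.

It remains to improve the rate in (3.8). For $t=k\tau+s$ with $0\le s<\tau$, put $\theta(t)=e^{-2\mu(T-s)}$. Lemma 3.3(c) applies to the current predicted state and costate with $S=T-s$. Indeed, either $s\ge t_0$ and the state is in $\mathbb B_\delta$, or $S\ge T-t_0$ is large. Taking $z=0$ in (3.5) gives

$$|\dot y-A_\infty y|\le K(e^{-c_2t}+\theta(t))|y|.$$

Since $\theta$ is $\tau$-periodic,

$$\int_{t'}^t\theta\le\Big(1+\frac{t-t'}\tau\Big)\int_0^\tau\theta\le K+K\frac{e^{-2\mu(T-\tau)}}{1+\tau}(t-t'). \tag{3.9}$$

Now (3.1) yields the estimate in (2.12). Finally, $e^{-2\mu(T-\tau)}/(1+\tau)\le\max\{e^{-\mu T},2/T\}$, so $\mu_{T,\tau}\ge\mu/2$ for large $T_0$. ∎

### 3.3. Convergence of RHC (Theorem 2.6)

Write $\alpha=e^{-\mu(2T-\tau)}$ and $u=u_{\rm RHC}$. Let $p(t)$ be the costate of the current prediction, let $(x^*,p^*)$ be an optimal pair for $(\infty,y_0)$, and put $e=y-x^*$.

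*Step 1: reduction to a bounded time interval.* Let $\gamma=\theta|y|$. Lemma 3.2(a) and Theorem 2.5 give

$$\gamma(k\tau+s)\le Ke^{-\mu(2T-s)}e^{-\mu k\tau/2}|y_0|.$$

Therefore

$$\gamma(t)\le K\alpha|y_0|,\qquad\int_0^\infty\gamma^2\,dt\le K\alpha^2\frac{1-e^{-2\mu\tau}}{1-e^{-\mu\tau}}|y_0|^2\le K\alpha^2|y_0|^2. \tag{3.10}$$

At all times at which $x^*(t)\in\mathcal R_\Theta$, Lemma 3.3(c) shows that

$$|\dot e-A_\infty e|\le Ke^{-\mu t/2}|e|+K\gamma,\qquad|p-p^*|+|u-u_\infty^*|\le K(|e|+\gamma), \tag{3.11}$$

with $K$ depending on $\Theta$.

Choose $t_1$, independent of $T$, $\tau$, and $y_0$, such that $y(t)$ and $x^*(t)$ lie in $\mathbb B_{\delta/2}$ for $t\ge t_1$. Increase $T_0$ by $t_1$. Put $N=\lfloor t_1/\tau\rfloor$, choose $q_k\in\Pi_T(x^*(k\tau))$, and define

$$D=\sup_{0\le t\le t_1}\big(|e(t)|+|p(t)-p^*(t)|\big),\qquad D^*=\tau\sum_{k=1}^N|q_k-p^*(k\tau)|.$$

Sums over $1\le k\le N$ are empty unless $\tau\le t_1$, and in that case $\eta_{T-\tau,T}\le K\tau e^{-2\mu T}$.

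On $[0,t_1]$ one has $|u-u_\infty^*|\le KD$, since $\kappa$ is locally Lipschitz. For $t\ge t_1$, (3.11) holds with $\Theta=\Theta_0$. Applying (3.1) from time $t_1$, together with Young's inequality and (3.10), gives

$$\mathcal E(y_0)\le KD+K\alpha|y_0|. \tag{3.12}$$

*Step 2: the cost.* The constraint is inactive at $\kappa_\infty(y(t))$ for $t\ge t_1$. By (3.3) and completion of the square,

$$\int_{t_1}^\infty\ell(y,u)\,dt-V_\infty(y(t_1))=\frac12\int_{t_1}^\infty|R^{1/2}(u-\kappa_\infty(y))|^2\,dt\le K\alpha^2|y_0|^2.$$

The last inequality uses (3.4) with $x=z=y(t)$, and (3.10).

On $[0,t_1]$ the argument uses that RHC is exactly optimal for a modified cost, which is a sampled form of inverse optimality [13]. Let $\Delta=V_T-V_{T-\tau}$ and $S=T-(t_1-N\tau)$. By dynamic programming on each sampling interval, every admissible trajectory $x$ from $y_0$ satisfies

$$\int_0^{t_1}\ell\,dt\ge V_T(y_0)+\sum_{k=1}^N\Delta(x(k\tau))-V_S(x(t_1)), \tag{3.13}$$

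with equality for RHC. Subtract (3.13) for $x^*$ from the equality for $y$, and use the optimality of $x^*$. This gives

$$\begin{aligned}\int_0^{t_1}\ell(y,u)\,dt+V_\infty(y(t_1))-V_\infty(y_0)\le{}&\sum_{k=1}^N\big[\Delta(y_k)-\Delta(x^*(k\tau))\big]\\&+(V_\infty-V_S)(y(t_1))-(V_\infty-V_S)(x^*(t_1)).\end{aligned}$$

The second line is at most $Ke^{-2\mu T}D$ by Lemma 3.1(c). The left limit $p(k\tau-)$ belongs to $\Pi_{T-\tau}(y_k)$. Hence Lemma 3.2(d) bounds the $k$th term of the sum by $K\tau e^{-2\mu T}(D+|q_k-p^*(k\tau)|)$. Since $N\tau\le t_1$ and $e^{-2\mu T}\le\alpha$,

$$\mathcal G(y_0)\le K\alpha(D+D^*)+K\alpha^2|y_0|^2. \tag{3.14}$$

*Step 3: proof of (i).* Applying Lemma 2.4 on $\Omega''$ once per sampling interval shows inductively that, for $k\le N$, the state $y_k$ is uniquely determined for almost every $y_0$ and

$$\int_\Omega\psi(y_k)\,dy_0\le e^{Kk\tau}\int_{\Omega''}\psi\,dx\le e^{Kt_1}\int_{\Omega''}\psi\,dx. \tag{3.15}$$

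The same bound holds with $x^*(k\tau)$ in place of $y_k$. For almost every $y_0$, these points therefore avoid the null sets on which the value functions involved are not differentiable. All later samples lie in $\mathbb B_\delta$. Thus both controls are unique for almost every $y_0$, and by (3.2) they depend measurably on $y_0$.

The pairs $(y,p)$ and $(x^*,p^*)$ are bounded and solve (2.7) between sampling times. Grönwall's lemma and (3.2) give

$$D\le K|\nabla V_T(y_0)-\nabla V_\infty(y_0)|+K\sum_{k=1}^N|\nabla V_T(y_k)-\nabla V_{T-\tau}(y_k)|.$$

Also, $q_k-p^*(k\tau)=(\nabla V_T-\nabla V_\infty)(x^*(k\tau))$. By (3.15) and Lemma 2.3,

$$\int_\Omega(D+D^*)\,dy_0\le K(1+N\tau)e^{-2\mu T}\le K\alpha.$$

Integrating (3.12) and (3.14) proves (2.13).

*Step 4: proof of (ii).* If $y_0\in\mathcal R_\Theta$, then (3.11) holds for all $t\ge0$ by Lemma 3.3(b). Since $e(0)=0$, (3.1) and (3.10) give $D\le K_\Theta\alpha|y_0|$. Inequality (3.4) with $x=z=x^*(k\tau)$ gives the same bound for $D^*$. Now (2.14) follows from (3.12) and (3.14). The final assertions follow from Lemma 3.3(a). ∎

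### 3.4. Stability of MPC (Theorem 2.8)

Keep the sets and the function $\mathcal L$ from Section 3.2, and assume $T_0\ge\bar\tau$ and $L_0\le1$. Let $y=y_{\rm MPC}$ and $u=u_{\rm MPC}$. Let $x(t)$ be the current prediction of $y(t)$, and put $\varepsilon=y-x$ and $d=|w|_\infty$.

Suppose again that $y_k\in\Omega''$ and $\mathcal L(y_k)\le\rho+1$. While $y$ remains in $\Omega''$, one has $|\dot\varepsilon|\le K|\varepsilon|+KL|y_k|+d$. Since $\varepsilon(k\tau)=0$ and $\tau\le\bar\tau$,

$$|\varepsilon(t)|\le K\tau(L|y_k|+d),\qquad k\tau\le t<(k+1)\tau. \tag{3.16}$$

For small $L_0$, this keeps $y$ in $\Omega''$ during the whole interval. By Lemma 3.2(a) and (c), $\mathcal L(y_{k+1})$ exceeds the value of $\mathcal L$ at the predicted endpoint by at most $K|y_k||\varepsilon|+K|\varepsilon|^2$, where $\varepsilon$ is taken at the end of the interval. Combining this with (3.7), (3.16), and Young's inequality gives, for small $L_0$,

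$$\mathcal L(y_{k+1})\le(1-\tfrac12c_1\hat\tau)\mathcal L(y_k)+K\hat\tau d^2.$$

The right-hand side is at most $\rho+1$ if $L_0$ is small, so the induction continues. It follows that, for some $c_2>0$,

$$|x(t)|+|y(t)|\le Ke^{-c_2t}|y_0|+Kd. \tag{3.17}$$

On the $k$th interval, $|y_k|\le e^{K\bar\tau}|x(t)|$. Thus (3.16) gives $|\varepsilon|\le K(L|x|+d)$, and hence $|x|\le2|y|+Kd$ for small $L_0$. Using (3.5) with $z=0$ and then (3.17),

$$|\dot y-A_\infty y|\le K(|x|+e^{-2\mu T}+L)|x|+Kd\le K(e^{-c_2t}+e^{-2\mu T}+L)|y|+Kd.$$

Estimate (2.15) follows from (3.1), once $T_0$ and $L_0$ are chosen so that $\mu_{L,T}\ge\mu/2$. ∎

### 3.5. Convergence of MPC (Theorem 2.9)

Let $z$ solve (2.16) with a disturbance $\tilde w$ in place of $w$, where $|\tilde w|_\infty\le KL_0$. Suppose that $z$ remains in $\mathcal R_\Theta$, and put $v=\kappa_\infty(z)$. While $z\in\Omega_{\rho+1}$, (2.4) and (3.3) give

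$$\frac d{dt}(V_\infty+W)(z)\le-c_0|z|^2+K|z|(L|z|+|\tilde w|_\infty).$$

For small $L_0$, it follows that $z$ never leaves $\Omega_{\rho+1}$ and that, after decreasing $c_2$,

$$|z(t)|\le Ke^{-c_2t}|y_0|+K|\tilde w|_\infty. \tag{3.18}$$

By (3.4), $\kappa_\infty$ is Lipschitz on compact subsets of $\mathcal R_\Theta$. Together with these a priori bounds and Lemma 3.3(a), this proves the existence statements in (i).

Let $e=y-z$ and $\gamma=|\varepsilon|+e^{-2\mu T}|x|$. Since $x-z=e-\varepsilon$, Lemma 3.3(c) and the Lipschitz bound on $f-g$ give

$$|u-v|\le K(|e|+\gamma),\qquad|\dot e-A_\infty e|\le K(|x|+|z|+L)|e|+K\gamma+|w-\tilde w|.$$

By (3.17) and (3.18), the coefficient of $|e|$ is at most $K(e^{-c_2t}+L_0)$. For small $L_0$, the kernel in (3.1) therefore satisfies $\Gamma(t,s)\le Ke^{-\mu(t-s)/2}$. Bounding $\gamma$ by (3.16) and (3.17) yields

$$|e(t)|+|u(t)-v(t)|\le Ke^{-2\mu T}(|y_0|+d)+K\tau(L|y_0|+d)+K|w-\tilde w|_\infty.$$

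The choice $\tilde w=w$ proves (i).

For (ii), take $z=x_\infty^*$ and $\tilde w=(g-f)(x_\infty^*,u_\infty^*)$. Then $|\tilde w|_\infty\le KL|y_0|$, and $z$ remains in $\mathcal R_{\Theta'}$ by Lemma 3.3(b). The last estimate, with $\Theta'$ in place of $\Theta$, gives (2.18). ∎

## 4. Examples

The first example shows that the exponent in Theorem 2.6 is optimal. The second shows that the choice of norm is optimal.

### 4.1. Example 1

Let $\dot x=u$ with $U=\mathbb R$, $C=R=1$, and $E=0$. Then $\mu=1$, $V_\infty(x)=x^2/2$, and $x_T^*(s;\xi)=\xi\cosh(T-s)/\cosh T$. On the $k$th sampling interval, $u_{\rm RHC}+y_{\rm RHC}=y_ke^{-(T-s)}/\cosh T$. Summing a geometric series gives

$$\mathcal G(y_0)=\frac12\int_0^\infty(u_{\rm RHC}+y_{\rm RHC})^2\,dt=\frac{e^{-2T}(e^{2\tau}-1)\,y_0^2}{4(\cosh^2T-\cosh^2(T-\tau))}=\frac{y_0^2}{e^{2(2T-\tau)}-1}.$$

Because the problem is linear-quadratic, $2\mathcal G=|y_{\rm RHC}-x_\infty^*|_{L^2}^2+|u_{\rm RHC}-u_\infty^*|_{L^2}^2$. Both rates in Theorem 2.6 are thus attained for every $0<\tau\le T$.

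### 4.2. Example 2

Consider

$$\dot x_1=u,\qquad\dot x_2=-(1+x_1^2)x_2,$$

with $U=\mathbb R$, $C=I$, $R=1$, and terminal cost $\frac12(x_1+x_2)^2$. Assumption 2.1 holds by Remark 2.2. Here $A_\infty=-I$, $\mu=1$, and $\mathcal D=\mathbb R^2$. Let $\Omega=[-1,1]\times[5,6]$ and $\tau=1$.

**Proposition 4.1.** *There are $c,c'>0$ such that, for all large $T$ and almost every $\xi\in(c'e^{-2T},2c'e^{-2T})\times[5,6]$,*

$$|\nabla V_T(\xi)-\nabla V_\infty(\xi)|\ge c,\qquad\mathcal E(\xi)\ge c,\qquad\mathcal G(\xi)\ge ce^{-2T}.$$

*Consequently, for every $1\le q\le\infty$, the norms $|\mathcal E|_{L^q(\Omega)}$ and $|\mathcal G|_{L^q(\Omega)}$ are of exact order $e^{-2T/q}$ and $e^{-2T(1+1/q)}$, respectively.*

*Proof.* Since $x_2(t)=\xi_2\exp(-t-\int_0^tx_1^2)$, the cost is a functional $\mathcal J$ of the path $x_1$. By Lemma 3.2(a), optimal pairs from $\Omega$ satisfy $|x|+|p|\le Ke^{-t}$, and hence $x_2(t)\ge e^{-t}/K$. System (2.7) gives $u=-p_1$ and $\ddot x_1=(1-2p_2x_2)x_1$. As $|p_2x_2|\le Ke^{-2t}$, Grönwall's lemma yields

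$$K^{-1}e^{-t}|(\xi_1,u(0))|\le|(x_1(t),u(t))|\le Ke^t|(\xi_1,u(0))|. \tag{4.1}$$

*Step 1: optimal controls start away from zero.* For $\xi_1=0$, the path $x_1=\lambda te^{-t}$ has infinite-horizon cost

$$\tfrac14\xi_2^2+\lambda^2\big(\tfrac14-\tfrac1{64}\xi_2^2\big)+O(\lambda^4).$$

Since $\xi_2\ge5$, Lemma 3.2(b) and (c) show that $\frac14\xi_2^2-V_T(\xi)$ is bounded below by a positive constant for small $|\xi_1|$ and large $T\le\infty$.

If $|u(0)|$ were also small, (4.1) would keep $x_1$ small on a long interval. Then $\frac12\int x_2^2$ would be close to $\frac14\xi_2^2$, a contradiction. Since $\dot u$ is bounded, there are $c_3>0$ and $\sigma\in(0,1)$ such that every optimal control from such a state has constant sign and satisfies $|u|\ge c_3$ on $[0,\sigma]$. From now on $\xi_1$ is small, with $0<\xi_1<c_3\sigma/2$.

*Step 2: for $T=\infty$ the sign is positive.* Consider any path of finite cost with $u\le-c_3$ on $[0,\sigma]$. It reaches $-\xi_1$ at a time $t'\le\sigma$. Replace it by the path that equals $\xi_1$ on $[0,t']$ and $-x_1$ afterwards. This does not increase $x_2$. It lowers the control cost by at least $c_3\xi_1$ and raises $\frac12\int x_1^2$ by at most $\xi_1^2/2$. The original path therefore satisfies

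$$J_\infty(u;\xi)-V_\infty(\xi)\ge c_3\xi_1/2. \tag{4.2}$$

In particular, $u_\infty^*\ge c_3$ on $[0,\sigma]$.

*Step 3: for finite $T$ and very small $\xi_1$ the sign is negative.* Suppose that an optimal path $x_1$ for $(T,\xi)$ has $u\ge c_3$ on $[0,\sigma]$. Let $t_*$ be its first zero in $(\sigma,T)$, and let $t_*=T$ if there is none. Define $\tilde x_1=-x_1$ on $[0,t_*]$ and $\tilde x_1=x_1$ afterwards. This path starts at $-\xi_1$. Put

$$\varphi(t)=\max\{0,1-|t-t_*|/\sigma\},\qquad j(\lambda)=\mathcal J(\tilde x_1+\lambda\varphi).$$

If $t_*<T$, then $j(0)=V_T(\xi)$. The path $\tilde x_1$ satisfies the terminal condition, and it satisfies the Euler–Lagrange equation away from its corner. Integration by parts gives $|j'(0)|=2|u(t_*)|$, which is at least $e^{-T}/K$ by (4.1).

If $t_*=T$, note that changing the sign of any path changes its cost by $-2x_1(T)x_2(T)$. Since $x_1(T)\ge0$ and $x_1$ is stationary, it follows that $j(0)\le V_T(\xi)$ and, for large $T$,

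$$j'(0)=2x_2(T)\Big(1-2x_1(T)\int_0^Tx_1\varphi\,dt\Big)\ge e^{-T}/K.$$

In both cases $|j''|\le K$ on $[-1,1]$. Hence $V_T(-\xi_1,\xi_2)\le V_T(\xi)-e^{-2T}/K$. Since $V_T$ is Lipschitz uniformly in $T$, this forces $\xi_1\ge2c'e^{-2T}$ for some $c'>0$.

On the strip in the statement, therefore, $u_{\rm RHC}=u_T^*\le-c_3$ and $u_\infty^*\ge c_3$ on $[0,\sigma]$. The three lower bounds follow from this, from (4.2), and from $\partial_1V_T(\xi)=-u_T^*(0;\xi)$.

The strip has measure $c'e^{-2T}$, which gives the lower bounds in $L^q$. The upper bounds follow by interpolation between (2.13) and the uniform bounds $\mathcal E\le K$ and $\mathcal G\le Ke^{-2T}$, which follow from Theorem 2.5 and Lemma 3.2(a). ∎

## 5. Conclusions and discussions

Under Assumption 2.1, the Riccati equation of the linearized model determines the convergence rate of RHC far from the origin, even when input constraints are active and the value function has kinks. The price of the nonlinearity is that the rate holds almost everywhere and in the mean, and in general not uniformly. Some comments on the scope of the results follow.

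1. **Worst case and typical case.** For bounded $\tau$, the optimality gap is $O(e^{-2\mu T})$ in the worst case and $O(e^{-4\mu T})$ on average. Both orders occur in Example 2. A bound that is uniform in the initial state can therefore overestimate by a factor of two the horizon needed for a given mean accuracy.

2. **Hamilton–Jacobi theory.** Lemma 2.3 provides the error bound for the gradients that is asked for in [17, Appendix B], for the present class of models. Proposition 4.1 shows that no such bound holds in the supremum norm in general.

3. **Modeling errors.** For nonlinear models and large initial states, Theorem 2.9(i) is conditional. A disturbance may push $z_\infty$ into a discontinuity of $\kappa_\infty$, and convergence to $z_\infty$ is not proved in that situation. Theorems 2.8 and 2.9(ii) still apply.

4. **Other limitations.** State constraints, the case $0\in\partial U$, models that are not affine in the control, and infinite-dimensional systems are not covered. The analysis uses global minimizers, and its constants are not explicit.

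## Appendix A. Long-term behavior of the value function

### A.1. Basic properties

Integrating (2.4) along an admissible trajectory gives

$$W(x(t))+c_0\int_0^t|x|^2\,ds\le W(\xi)+\int_0^t\ell\,ds. \tag{A.1}$$

A bound on the cost thus bounds $x$ uniformly and $u$ in $L^2$. Since $g$ is affine in $u$, and $\ell$ and $U$ are convex, the direct method gives the existence of minimizers and the lower semicontinuity of $V_\infty$. In particular, $\Omega_\rho$ is compact.

Near the origin, the feedback $-R^{-1}B^\top P_\infty x$ is admissible and exponentially stabilizing, so $V_\infty(\xi)\le K|\xi|^2$ there. By (A.1), a trajectory of finite cost comes arbitrarily close to the origin. Hence $\mathcal D$ is the set of states that can be steered asymptotically to the origin. By continuous dependence on the initial state, $\mathcal D$ is open and $V_\infty$ is locally bounded on it. Every compact subset of $\mathcal D$ therefore lies in some $\Omega_\rho$.

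On bounded sets, $W$ is comparable to $|x|^2$. Testing $J_T$ with $u_\infty^*$ and using (A.1) shows that, for $\xi\in\Omega$ and $0\le T\le\infty$,

$$V_T(\xi)+\sup_t|x_T^*(t;\xi)|^2+\int_0^T|x_T^*(t;\xi)|^2\,dt\le K|\xi|^2. \tag{A.2}$$

Tails of optimal trajectories are optimal. Applying (A.2) on a small closed ball therefore gives

$$|x_T^*(s)|\le K|x_T^*(t)|\quad\text{for }s\ge t,\text{ whenever }|x_T^*(t)|\text{ is small}. \tag{A.3}$$

In particular, $x_\infty^*(t)\to0$ as $t\to\infty$.

For $T<\infty$, the first-order optimality conditions are (2.7) with $p(T)=Ex(T)$. For a fixed optimal control $u$, the function $J_T(u;\cdot)$ touches $V_T$ from above at $\xi$ and has gradient $p(0)$ there. This proves (3.2), and uniqueness for (2.7) gives uniqueness of the minimizer. The case $T=\infty$ is treated in A.2.

Finally, write (2.7) for $Z=(x,p)$ as

$$\dot Z=\begin{pmatrix}A&-Q\\-C^\top C&-A^\top\end{pmatrix}Z+\mathcal N(Z).$$

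The remainder $\mathcal N$ is locally Lipschitz. Near the origin the constraint is inactive, so $\mathcal N$ is $C^2$ there, with $\mathcal N(0)=0$ and $D\mathcal N(0)=0$. On every bounded set it follows that

$$|\mathcal N(Z)-\mathcal N(Z')|\le K(|Z|+|Z'|)|Z-Z'|. \tag{A.4}$$

### A.2. Proof of Lemma 3.1

The proof combines the Riccati decoupling with exponential weights, as in [2, 10].

*Decay.* Let $T<\infty$ and let $(x,p)$ be an optimal pair from $\xi\in\mathbb B_\delta$. Put $\zeta=p-\mathcal P(T-t)x$ and $A_T(t)=A-Q\mathcal P(T-t)$. The RDE gives

$$\dot x=A_Tx-Q\zeta+n_1,\qquad\dot\zeta=-A_T^\top\zeta+n_2, \tag{A.5}$$

with $\zeta(T)=0$ and $|n_1|+|n_2|\le K|\mathcal N(Z)|$. By (2.6) and (3.1), the transition matrix of $A_T$ from $s$ to $t\ge s$ has norm at most $Ke^{-\mu(t-s)}$.

Let $\Lambda(t)=\max_{[t,T]}|\zeta|$. As long as $\Lambda(t)\le\delta$, (A.3)–(A.5) give $\Lambda(t)\le K|x(t)|^2+K\delta\Lambda(t)$. For small $\delta$, this implies $\Lambda(t)\le K|x(t)|^2<\delta$. Since $\Lambda(T)=0$, continuity extends the bound to $[0,T]$. Hence

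$$|\dot x-A_\infty x|\le K(e^{-2\mu(T-t)}+|x|)|x|.$$

Because $|x|\le K\delta$, (3.1) first gives $|x(t)|\le Ke^{-\mu t/2}|\xi|$. The coefficient then has a uniformly bounded integral, and a second use of (3.1) gives

$$|Z(t)|+|\dot Z(t)|\le Ke^{-\mu t}|\xi|. \tag{A.6}$$

*Differences.* Let $(x',p')$ be an optimal pair for $(S,\xi')$, with $S\le T$ and $\xi'\in\mathbb B_\delta$. On $[0,S]$ put

$$\bar x=x-x',\qquad\bar\zeta=p-p'-\mathcal P(S-t)\bar x.$$

These functions solve (A.5) with $A_S$ in place of $A_T$. By (A.4) and (A.6), the remainders are bounded by $\beta(t)(|\bar x|+|\bar\zeta|)$, where $\bar\beta:=\int_0^S\beta\le K(|\xi|+|\xi'|)$.

The terminal value is $q:=\bar\zeta(S)=p(S)-Ex(S)$. Since $p-Ex$ vanishes at time $T$, (A.6) gives

$$|q|\le K\min\{1,T-S\}e^{-\mu S}|\xi|.$$

Take $\omega_0>|\xi-\xi'|$ and define

$$\omega(t)=\omega_0+e^{-\mu(S-t)}|q|,\qquad\bar\Lambda=\max_{[0,S]}\frac{|\bar x|+|\bar\zeta|}\omega.$$

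The function $\omega$ is nondecreasing and $e^{-\mu t}\omega(t)$ is nonincreasing. Variation of constants, backward for $\bar\zeta$ and forward for $\bar x$, therefore gives

$$|\bar\zeta(t)|\le Ke^{-\mu(S-t)}|q|+K\bar\beta\bar\Lambda\omega(t),\qquad|\bar x(t)|\le K(1+\bar\beta\bar\Lambda)\omega(t).$$

For small $\delta$ it follows that $\bar\Lambda\le K$. Set $t=0$ and let $\omega_0\downarrow|\xi-\xi'|$. With $\eta_{T,T}=0$, the result is

$$|p(0)-p'(0)-\mathcal P(S)(\xi-\xi')|\le K\eta_{S,T}|\xi|+K(|\xi|+|\xi'|)|\xi-\xi'|. \tag{A.7}$$

For $S=T$, (A.7) shows that the initial costate is unique and Lipschitz in $\xi$. The same is then true of the optimal pair, so $V_T$ is Lipschitz. By (3.2), $\nabla V_T$ agrees almost everywhere with this continuous function of $\xi$, and hence everywhere. Now (A.7) gives (b) and (c) for finite horizons.

*Infinite horizon.* One has

$$V_T(\xi)\le V_\infty(\xi)+V_0(x_\infty^*(T)),\qquad V_\infty(\xi)\le V_T(\xi)+V_\infty(x_T^*(T)).$$

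Thus $V_T\to V_\infty$ on $\mathbb B_\delta$. By (c) the gradients converge uniformly, so (b) and (c) extend to $T=\infty$.

For $\xi\in\mathcal D$ and large $t$, the trajectory $x_\infty^*$ is optimal on $[0,t]$ for the terminal cost $V_\infty$, which is $C^1$ near $x_\infty^*(t)$. It therefore has a costate that solves (2.7), with $p(t)=\nabla V_\infty(x_\infty^*(t))$. The touching argument from A.1 shows that $p(s)=\nabla V_\infty(x_\infty^*(s))$ whenever this gradient exists. So the costate does not depend on $t$, and (3.2) holds for $T=\infty$. Differentiating $V_\infty(x_\infty^*(s))+\int_0^s\ell=V_\infty(\xi)$ at $s=0$ gives (3.3).

After decreasing $\delta$, optimal trajectories from $\mathbb B_\delta$ satisfy $|\dot x-A_\infty x|\le K|x|^2$ by (b), and (a) follows as before. A further decrease ensures that $\kappa_\infty(\mathbb B_\delta)\subset\operatorname{int}U$. ∎

### A.3. Proof of Lemma 3.2

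By (A.2), there is a time $s\le t_0$ with $|x(s)|^2\le K/t_0$, where $K$ does not depend on $t_0$. For large $t_0$, Lemma 3.1(a) keeps $x$ in $\mathbb B_{\delta/2}$ after time $s$. Together with (A.2), it also gives $|x(t)|\le Ke^{-\mu t}|\xi|$. Moreover, $V_\infty(x(t))\le V_T(\xi)+K$, so $x$ stays in a fixed set $\Omega'=\Omega_\rho$.

Whenever $x(t)\in\mathbb B_\delta$, (3.2) and Lemma 3.1(b) give $|p(t)|\le K|x(t)|$. On $[0,t_0]$, the adjoint equation is linear in $p$, with coefficients bounded in $L^2$. Hence $p$ is bounded, and $|p|\le K|x|$ also holds outside $\mathbb B_\delta$. This proves (a). In particular, optimal controls are uniformly bounded.

Let $\phi(\xi,u)$ be the state of (2.2) at time $t_0$, and define

$$F_T(\xi,u)=\int_0^{t_0}\ell\,dt+V_{T-t_0}(\phi(\xi,u)),\qquad h=V_{T-t_0}-V_{S-t_0}.$$

Then $V_T=\min_uF_T$ and $F_T=F_S+h\circ\phi$. By Lemma 3.1(c), $h(0)=0$ and $|\nabla h(x)|\le K\eta_{S,T}|x|$ on $\mathbb B_\delta$. Testing each of the two problems with a minimizer of the other gives

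$$h(x_T^*(t_0;\xi))\le V_T(\xi)-V_S(\xi)\le h(x_S^*(t_0;\xi)). \tag{A.8}$$

With (A.2), this proves (b).

For optimal pairs with initial data $(\xi,q)$ and $(\xi',q')$, Grönwall's lemma for (2.7) gives

$$|x_S^*(t_0;\xi)-x_T^*(t_0;\xi')|\le K(|\xi-\xi'|+|q-q'|). \tag{A.9}$$

Part (d) follows from (A.9), the upper bound in (A.8) at $\xi$, and the lower bound at $\xi'$.

Finally, let $u$ be optimal for $(T,\xi)$. For $|\xi'-\xi|\le r$ with $r$ small, the trajectory driven by $u$ from $\xi'$ exists on $[0,t_0]$ and ends in $\mathbb B_\delta$. Its first and second derivatives with respect to $\xi'$ are uniformly bounded. Since $\nabla V_{T-t_0}$ is uniformly Lipschitz on $\mathbb B_\delta$,

$$|F_T(\xi',u)-F_T(\xi,u)-p(0)\cdot(\xi'-\xi)|\le K|\xi'-\xi|^2. \tag{A.10}$$

As $V_T(\xi')\le F_T(\xi',u)$, this proves (c). ∎

### A.4. Proof of Lemma 2.3

Use the construction in A.3 on a compact neighborhood of $\Omega$. Write $\eta=\eta_{S,T}$ and $\sigma=K_*\eta$, where $K_*\ge1$ is chosen below. The shift $\sigma$ is small when $T_0$ is large.

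Let $\nu$ be one of the $2n$ signed coordinate vectors, and put $\xi'=\xi+\sigma\nu$. Let $u$ be optimal for $(S,\xi)$ with initial costate $q$. Let $u'$ be optimal for $(T,\xi')$ with initial costate $p_\nu$. Adding the inequalities $F_S(\xi,u)\le F_S(\xi,u')$ and $F_T(\xi',u')\le F_T(\xi',u)$ gives

$$\big[F_T(\xi',u')-F_T(\xi,u')\big]-\big[F_S(\xi',u)-F_S(\xi,u)\big]\le h(\phi(\xi',u))-h(\phi(\xi,u')).$$

By (A.10), the left-hand side is at least $\sigma\nu\cdot(p_\nu-q)-K\sigma^2$. By (A.9) and the Lipschitz continuity of $\phi$ in the initial state, the right-hand side is at most $K\eta(\sigma+|p_\nu-q|)$. Neither constant depends on $K_*$. Dividing by $\sigma$ and choosing $K_*$ large gives

$$\nu\cdot(p_\nu-q)\le K\sigma+\frac{|p_\nu-q|}{2\sqrt n}.$$

For any vector $\bar p$, there is a $\nu$ with $\nu\cdot(\bar p-q)\ge|\bar p-q|/\sqrt n$. The triangle inequality then yields

$$|q-\bar p|\le K\eta+K\max_\nu|p_\nu-\bar p|. \tag{A.11}$$

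This holds for all $\xi\in\Omega$, $q\in\Pi_S(\xi)$, $p_\nu\in\Pi_T(\xi+\sigma\nu)$, and $\bar p\in\mathbb R^n$.

The functions $V_S$ and $V_T$ are locally Lipschitz, hence differentiable almost everywhere. For almost every $\xi$, (A.11) gives

$$|\nabla V_S(\xi)-\nabla V_T(\xi)|\le K\eta+K\sum_\nu|\nabla V_T(\xi+\sigma\nu)-\nabla V_T(\xi)|.$$

On small balls, $V_T-K|\cdot|^2$ is concave and Lipschitz, uniformly in $T$. Its Hessian is a negative semidefinite matrix of measures. Integrating the trace against a cutoff function bounds the mass of this measure. Thus $\nabla V_T$ has uniformly bounded variation near $\Omega$, and

$$\int_\Omega|\nabla V_T(\xi+\sigma\nu)-\nabla V_T(\xi)|\,d\xi\le K\sigma.$$

Since $\sigma=K_*\eta$, this proves (2.9). ∎

### A.5. Proof of Lemma 3.3

At a point of $\mathcal R_\Theta$, (2.11) and Lemma 3.2(c) enclose $V_\infty$ between two touching paraboloids. So $V_\infty$ is differentiable there, and its gradient is the vector in (2.11). Since $V_\infty\ge0$, an inequality of the form (2.11) on a ball around $\xi$ extends to $\mathbb R^n$ with a larger $\Theta$. The increase depends only on the radius, $V_\infty(\xi)$, and $|p|$.

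(a) By Alexandrov's theorem, a semiconcave function has a second-order Taylor expansion at almost every point [5, Section 2.3]. This gives the first claim. The second follows from Lemma 3.1(b). For a linear model $V_\infty$ is convex, and it has a subgradient at every point of the open set $\mathcal D$.

(b) This is the forward propagation of proximal subgradients, cf. [4]. For $t\ge t_0$ it follows from (a). For $t\le t_0$ and $x'$ near $x_\infty^*(t)$, solve (2.2) backward from $x'$ with the control $u_\infty^*$. Let $\xi'(x')$ be the resulting initial state and $I(x')$ the running cost on $[0,t]$. Both are $C^2$, with uniform bounds on a ball of uniform radius. Dynamic programming gives $V_\infty(x')\ge V_\infty(\xi'(x'))-I(x')$, with equality at $x'=x_\infty^*(t)$. Inserting (2.11) at $\xi$ proves the claim.

(c) Write $\bar p=\nabla V_\infty(z)$. First let $S=\infty$, and allow $x$ to range over a compact neighborhood of $\Omega$. If $0<|x-z|\le r$ and $\chi$ is a vector with $|\chi|=|x-z|$, then (2.11) and two uses of Lemma 3.2(c) give

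$$\bar p\cdot(x+\chi-z)-4\Theta|\chi|^2\le V_\infty(x+\chi)-V_\infty(z)\le\bar p\cdot(x-z)+p\cdot\chi+K|\chi|^2.$$

Hence $|p-\bar p|\le K|x-z|$. The same bound holds for $x=z$ by (3.2), and for $|x-z|>r$ because the costates are bounded.

Now let $S$ be finite. If $x\in\mathbb B_\delta$, combine the last bound with Lemma 3.1(c). If $|x|\ge\delta$ and $S\ge T_0$, apply it to each $p_\nu$ in (A.11), with $T=\infty$. In both cases

$$|p-\bar p|\le K|x-z|+Ke^{-2\mu S}|x|.$$

This proves (3.4), since $\kappa$ is locally Lipschitz. Moreover,

$$|p-\bar p-P_\infty(x-z)|\le K(|x|+|z|)|x-z|+Ke^{-2\mu S}|x|.$$

This follows from (3.4) if $|x|+|z|\ge\delta$, and from Lemma 3.1(b) and (c) otherwise. Inserting it into (A.4), with $Z=(x,p)$ and $Z'=(z,\bar p)$, gives (3.5). ∎

## Appendix B. Volume along the optimal flow

*Proof of Lemma 2.4.* Uniqueness for almost every $\xi$ follows from (3.2) and the local Lipschitz continuity of $V_T$. It suffices to prove (2.10) for small $t$. Indeed, that case shows that preimages of null sets are null. Applied on the set $\Omega'$ from Lemma 3.2, it can therefore be iterated by means of

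$$x_T^*(t+s;\xi)=x_{T-t}^*(s;x_T^*(t;\xi)).$$

Let $v(s,x)=V_{T-s}(x)$ for $|s|<1$ and $x$ in a neighborhood of $\Omega$. By Lemma 3.2(b) and (c), $v$ is locally Lipschitz and $D_x^2v\preccurlyeq KI$ in the sense of distributions, uniformly in $T$. Differentiating the dynamic programming identity along an optimal trajectory shows that, wherever $v$ is differentiable,

$$\partial_sv+\nabla v\cdot g(x,u)+\ell(x,u)=0,\qquad u=\kappa(x,\nabla v). \tag{B.1}$$

Write $\kappa(x,p)=\pi(-b(x)^\top p)$. Here $\pi$ is the gradient of the convex function $\lambda\mapsto\max_{u\in U}(\lambda\cdot u-\frac12u^\top Ru)$, and it is Lipschitz. Let $v_j$ and $\pi_j$ be standard mollifications of $v$ and $\pi$. Then $\pi_j$ takes values in $U$, $0\preccurlyeq D\pi_j\preccurlyeq KI$, and $D_x^2v_j\preccurlyeq KI$. The feedback laws $k_j=\pi_j(-b^\top\nabla v_j)$ are uniformly bounded and satisfy

$$\operatorname{div}_x\big[g(x,k_j(s,x))\big]\ge-K-\operatorname{tr}\big(b\,D\pi_j\,b^\top D_x^2v_j\big)\ge-K.$$

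Let $X_j(s,\xi)$ be their flows. For $\xi\in\Omega$, these remain in a fixed compact neighborhood $\widehat\Omega$ inside the domain of $v$ during a time that is independent of $j$ and $T$. For $t$ in this range, Liouville's formula gives

$$\int_\Omega\psi(X_j(t,\xi))\,d\xi\le e^{Kt}\int_{\widehat\Omega}\psi\,dx. \tag{B.2}$$

By (B.1), the residuals $H_j=\partial_sv_j+\nabla v_j\cdot g(x,k_j)+\ell(x,k_j)$ are uniformly bounded and tend to zero almost everywhere. Hence, by (B.2),

$$\int_\Omega\Big|\int_0^t\ell(X_j,k_j)\,ds+v_j(t,X_j(t,\xi))-v_j(0,\xi)\Big|\,d\xi\le e^{Kt}\int_0^t\!\int_{\widehat\Omega}|H_j|\,dx\,ds\to0.$$

Also, $v_j\to v$ uniformly. Along a subsequence, and for almost every $\xi$, the controls $k_j(s,X_j(s,\xi))$ therefore form a minimizing sequence for $\int_0^t\ell\,ds+V_{T-t}(x(t))$. Each weak limit point is a minimizer, and the corresponding states converge uniformly. By uniqueness, $X_j(t,\xi)\to x_T^*(t;\xi)$ for almost every $\xi$.

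Fatou's lemma and (B.2) now give (2.10) for continuous $\psi\ge0$ with compact support. This is an inequality between Radon measures, so it extends to all Borel functions $\psi\ge0$. ∎
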